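# Beyond Averaging: Exact Coordinate Descent and Gibbs Sampling via Finite-time Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent, single-sample SGD for linear regression, and the Gaussian Gibbs sampler all relax one equation at a time. For general matrices, their known guarantees are geometric: the error shrinks but is not guaranteed to vanish. We show that a suitable update order and suitable step sizes make all three methods exact after finitely many updates. For every positive definite $n\times n$ matrix, there is one schedule with step sizes in $[0,2]$ that reaches the minimizer from every initial point and for every linear term. It uses no momentum and never increases the objective. Its length is $O(nh\sqrt\kappa\log(2n\kappa))$, where $1/\kappa$ is the smallest eigenvalue after diagonal scaling and $h\le n$ is the tree-depth of the sparsity graph. Up to logarithms, the dependence on $\kappa$ is optimal for every matrix, and the whole bound is worst-case optimal for bounded treewidth. For a single given problem and initial point, $\tilde\Theta(n\sqrt\kappa)$ updates are necessary and sufficient in the worst case. Consequently, the over-relaxed Gibbs sampler can draw exact independent samples from any Gaussian in a deterministic number of updates.

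## 1 Introduction

Many learning algorithms repeatedly apply the update

$$
w_i\leftarrow w_i-\omega\,(Aw-b)_i , \tag{1}
$$

where $A$ is positive definite with unit diagonal. This is coordinate descent on $f(w)=\frac12w^\top Aw-b^\top w$. When $A$ is a Gram matrix, it is SGD with batch size one. With added noise, it is the over-relaxed Gibbs sampler [1]. The range $\omega\in[0,2]$ is the natural one: these are exactly the steps that never increase $f$, and exactly the steps for which the sampler is defined.

Let $\kappa=1/\lambda_{\min}(A)$. Random coordinates reach accuracy $\epsilon$ in $O(n\kappa\log(1/\epsilon))$ updates [14]. Momentum replaces $\kappa$ by $\sqrt\kappa$ [13]. So does over-relaxation when $A$ has special structure, such as two orthonormal blocks [7, 18, 24]. These bounds diverge as $\epsilon\to0$. In contrast, full-gradient methods have been known to terminate on quadratics since the 1950s [11, 23].

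Finite termination of local updates is well understood for one problem, network averaging. Mixing two nodes with edge weight $\omega/2$ is a relaxed projection onto the constraint that they agree. With $\omega=1$, exact averaging is possible only when the number of nodes is a power of two [20]. The Base-$(k+1)$ Graph of Takezawa et al. [21] removes this restriction. It first solves subproblems. It then overshoots, so that the amount sent across a cut is already its final value, and finishes without using that cut again. For five nodes and $k=1$, the overshoot has weight $4/5$, that is, $\omega=8/5$.

That construction uses the symmetry of averaging. For a general matrix, the required overshoot can be of order $\kappa$, far outside $[0,2]$. This leads to our question: *Can updates of the form (1) with $\omega\in[0,2]$ solve every positive definite system exactly, and how many are needed?*

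We prove that they can. Steps with $\omega=2$ preserve the objective, and we use them to move along a level set until an admissible overshoot exists. A greedy choice of these steps gives the **Simple Overshoot Schedule**. A variational argument shows that a much shorter choice always exists, which gives the **Overshoot Schedule**. Table 1 compares the results.

**Table 1:** Number of updates. Here $h\le n$ is the tree-depth defined in Sec. 3.

| Method | Matrices | Momentum | Exact | Updates |
|---|---|---|---|---|
| Random coordinates [14] | All | No | No | $O(n\kappa\log\frac1\epsilon)$ |
| Accelerated coordinates [13] | All | Yes | No | $O(n\sqrt\kappa\log\frac1\epsilon)$ |
| Tuned over-relaxation [7, 18, 24] | Two-block or consistently ordered | No | No | $O(n\sqrt\kappa\log\frac1\epsilon)$ as $\epsilon\to0$ |
| **Simple Overshoot Schedule** | All | No | Yes | $n^2h\kappa$ |
| **Overshoot Schedule** | All | No | Yes | $20nh\sqrt\kappa\log(8n\kappa)$ |
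| **Lower bound** | Every $A$ | No | Yes | $\frac12\operatorname{tr}A^{-1/2}$ |

Like a network topology, a schedule is designed offline. It depends on $A$ and can be reused for all $b$ and all initial points. The simple schedule is explicit. For the shorter one we prove existence and do not give an efficient construction.

## 2 Related Work

**Finite-time Convergence.** Conjugate gradients terminate by storing a search direction [11]. Gradient descent terminates when its step sizes are the inverse eigenvalues [23], but those steps can increase the objective. Reflection methods terminate for linear inequalities whose solution set has an interior [15], which excludes linear equations. Finite-time averaging is studied in [10, 20, 21]. Our recursion adapts the solve-and-overshoot idea of [21], and it splits sparse problems as nested dissection does [9].

**Acceleration without Momentum.** Young [24] obtained the square-root speed-up for consistently ordered matrices. Fält and Giselsson [7] and Peng and Yin [18] found optimal constant steps for two subspaces or two orthonormal blocks. For general matrices, Oswald and Zhou [17] proved the existence of a good ordering, with a bound linear in the condition number. Silver step sizes [2] accelerate full-gradient descent through long steps. We know of no published finite-termination result for (1) with general $A$ and $\omega\in[0,2]$.

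**Gibbs Sampling.** Adler [1] introduced Gaussian over-relaxation. The effects of relaxation and scan order are studied in [3, 12, 16, 19], and Fox and Parker [8] added polynomial acceleration. The convergence guarantees in this line of work are geometric.

## 3 Preliminary and Notation

**Notation.** Let $[n]=\{1,\dots,n\}$, let $e_i$ be the $i$-th basis vector, and let $\|\cdot\|$ be the Euclidean norm. Logarithms are natural. The matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite with unit diagonal, which can always be arranged by rescaling. Hence $|A_{ij}|\le1$ and $\kappa\ge1$, and $\kappa$ is at most the usual condition number. Every principal submatrix $A_{SS}$ satisfies $A_{SS}\succeq I/\kappa$.

**Schedule.** Update (1) acts on the error $x=w-A^{-1}b$ by

$$
U_{i,\omega}\,x=x-\omega(Ax)_i\,e_i .
$$

It decreases $x^\top Ax$ by $\omega(2-\omega)(Ax)_i^2$. The *reflection* $R_i=U_{i,2}$ is an involution that preserves $x^\top Ax$ and changes the sign of $(Ax)_i$.

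**Definition 1.** A *schedule* of length $T$ is a sequence $(i_1,\omega_1),\dots,(i_T,\omega_T)$ in $[n]\times[0,2]$. Its *product* is $U_{i_T,\omega_T}\cdots U_{i_1,\omega_1}$. It *annihilates* $z$ if its product maps $z$ to $0$. It is *finite-time convergent* if its product is the zero matrix.

A finite-time convergent schedule ends at $A^{-1}b$ for every $b$ and every initial point.

**Sparsity.** The graph of $A$ joins $i\neq j$ when $A_{ij}\ne0$.

**Definition 2.** The *tree-depth* of $S\subseteq[n]$ is defined by $\operatorname{td}(\emptyset)=0$ and two rules. If $S$ is connected, then $\operatorname{td}(S)=1+\min_{v\in S}\operatorname{td}(S\setminus\{v\})$. Otherwise, $\operatorname{td}(S)$ is the maximum over the components of $S$. We write $h=\operatorname{td}([n])$.

We always have $h\le n$, and $h=O(\log n)$ for graphs of bounded treewidth [4].

## 4 Construction of Finite-time Convergent Schedules

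We first reduce the problem to annihilating one vector at a time. We then give two ways to annihilate a vector, followed by lower bounds.

### 4.1 Reduction to a Single Vector

For $S\subseteq[n]$, let $P_S$ denote exact minimization over the coordinates in $S$. That is, $P_Sx$ is the unique vector that agrees with $x$ outside $S$ and satisfies $(AP_Sx)_i=0$ for all $i\in S$. In particular, $P_\emptyset=I$ and $P_{[n]}=0$.

We build a schedule $\mathcal S(S)$ recursively, with $\mathcal S(\emptyset)$ empty.

- **Step 1.** If $S$ is disconnected, concatenate the schedules of its components and stop.
- **Step 2.** Otherwise, choose $v\in S$ attaining the minimum in Definition 2, and run $\mathcal S(S\setminus\{v\})$.
- **Step 3.** Let $z$ be $A_{SS}^{-1}e_v$, extended by zeros. Append a schedule that annihilates $z$ using only coordinates in $S$.

**Lemma 1.** The product of $\mathcal S(S)$ is $P_S$. If Step 3 always uses at most $\ell|S|$ updates, then $\mathcal S([n])$ has length at most $\ell nh$.

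The reason is that Step 2 leaves only a one-dimensional error for the subproblem on $S$. The proof is in Sec. A.

### 4.2 Simple Overshoot Schedule

Call coordinate $i$ *removable* at $x$ if $x_i\neq0$ and $(Ax)_i/x_i\ge1/2$. In that case $\omega=x_i/(Ax)_i$ lies in $(0,2]$ and sets $x_i$ to zero. The coordinate then has its final value and need not be updated again while annihilating this vector.

The Simple Overshoot Schedule uses Algorithm 1 in Step 3.

> **Algorithm 1:** Greedy annihilation of $z$
>
> 1. Set $x\leftarrow z$.
> 2. While $x\ne0$:
>    - If some $i$ is removable, apply $(i,\,x_i/(Ax)_i)$.
>    - Otherwise, apply $(i,2)$, where $i$ maximizes $\operatorname{sign}(x_i)(Ax)_i$ over the support of $x$.

For example, let $n=2$ and $A_{12}=-4/5$. After the update $(1,1)$, every error is a multiple of $(4,5)$, where no coordinate is removable. Algorithm 1 continues with

$$
(4,5)\xrightarrow{(2,\,2)}(4,\tfrac75)\xrightarrow{(1,\,25/18)}(0,\tfrac75)\xrightarrow{(2,\,1)}(0,0).
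$$

These four updates therefore solve the system for every $b$.

**Theorem 1.** Algorithm 1 annihilates a vector with $s$ nonzero entries in at most $\kappa s^2$ updates. The Simple Overshoot Schedule is finite-time convergent and has length at most $n^2h\kappa$.

The proof is in Sec. A. If $v$ is chosen arbitrarily in Step 2, the bound holds with $n$ in place of $h$, and the schedule can be computed in $O(n^4\kappa)$ arithmetic operations.

### 4.3 Overshoot Schedule

Algorithm 1 only uses reflections that shrink a coordinate immediately. Allowing detours saves a square root. The next theorem is our main technical result.

**Theorem 2.** Every vector with $s\ge1$ nonzero entries is annihilated by a schedule that uses only those coordinates and has length at most $20\,s\sqrt\kappa\log(8s\kappa)$.

The proof is in Sec. B. It weights each point of an orthant by $e^{-\alpha D}$, where $D$ is the number of updates needed to reach the point, and tilts this weight toward the origin. Pairing each point with its reflection cancels the first-order term in $\alpha$ and bounds the mean scaled residual from above by $O(\alpha^2)$. This permits $\alpha=1/\sqrt\kappa$. A quadratic gain of the same kind underlies Gaussian bounds for reversible Markov chains and heat kernels [5, 6, 22]. To reach the origin exactly, we compare such weights across faces of different dimensions and across all scales.

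The Overshoot Schedule uses a shortest annihilating schedule in Step 3. Lemma 1 and Theorem 2 give the following.

**Corollary 1.** For every $A$, the Overshoot Schedule is finite-time convergent and has length at most $20\,nh\sqrt\kappa\log(8n\kappa)$.

These schedules tolerate rounding. In the norm $\sqrt{x^\top Ax}$, every update is nonexpansive, and $U_{i,\omega}-U_{i,\omega'}$ has norm $|\omega-\omega'|$. Changing each of the $T$ step sizes by at most $\delta$ within $[0,2]$ therefore leaves a relative error of at most $T\delta$.

### 4.4 Lower Bounds

**Theorem 3.**

1. For every $A$, every finite-time convergent schedule has length at least $\frac12\operatorname{tr}A^{-1/2}\ge\frac12\sqrt\kappa$.
2. For every $n\ge2$ and $\kappa\ge1$, there are a matrix with $h\le2$ and a vector whose annihilation needs at least $\frac12\lfloor n/2\rfloor\sqrt\kappa$ updates.
3. Suppose that $n\ge2$, the graph of $A$ is connected, and $A_{ij}\le0$ for $i\neq j$. Then no schedule with all step sizes in $[0,1]$ is finite-time convergent.

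The proof is in Sec. C. By part 2, Theorem 2 is optimal up to its logarithm, and Corollary 1 is optimal up to logarithms for bounded treewidth. By part 3, over-relaxation cannot be avoided in general.

## 5 Gibbs Sampling and SGD on the Overshoot Schedule

**Gibbs Sampling.** For the target $\pi=\mathcal N(A^{-1}b,A^{-1})$, Adler's update is

$$
w_i\leftarrow w_i-\omega(Aw-b)_i+\sqrt{\omega(2-\omega)}\,\xi,\qquad \xi\sim\mathcal N(0,1), \tag{2}
$$

with fresh noise at every update. The ordinary Gibbs update has $\omega=1$.

**Corollary 2.** Run (2) along the Overshoot Schedule from any initial point. After at most $20nh\sqrt\kappa\log(8n\kappa)$ updates, the state has law exactly $\pi$. Successive passes give independent samples.

*Proof.* Under $\pi$, the residual $r=(Aw-b)_i$ is standard normal given the other coordinates. Update (2) replaces it by $(1-\omega)r+\sqrt{\omega(2-\omega)}\,\xi$, which is again standard normal. Thus every update preserves $\pi$.

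Run a second chain from $\pi$ with the same noise. The difference between the chains is multiplied by $U_{i,\omega}$ at each update, so it is zero at the end. The output therefore has law $\pi$ and depends only on the noise of that pass. ∎

Conversely, a schedule that is exact from every initial point has product zero, as taking expectations shows. Parts 1 and 3 of Theorem 3 thus apply to sampling as well.

**SGD.** Let $a_1,\dots,a_n\in\mathbb R^d$ be linearly independent unit feature vectors with Gram matrix $A$ and labels $y_i$. SGD with batch size one is

$$
\theta\leftarrow\theta-\omega(a_i^\top\theta-y_i)a_i .
$$

**Corollary 3.** For all labels and every initial point $\theta_0$, SGD along the Overshoot Schedule ends exactly at the interpolating solution closest to $\theta_0$.

*Proof.* Write $\theta=\theta_0+\sum_jw_ja_j$. Then SGD is (1) with $b_i=y_i-a_i^\top\theta_0$. At the end $Aw=b$, so $\theta$ interpolates. It is the closest interpolant because $\theta-\theta_0$ lies in the span of the features. ∎

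## 6 Conclusion

Finite-time convergence of local updates extends from network averaging to every positive definite quadratic, with step sizes that never increase the objective. The cost in conditioning is $\sqrt\kappa$, up to a logarithm. Two questions remain open. For general dense matrices, our worst-case upper and lower bounds for a schedule serving all initial points differ by a factor of $n$, up to a logarithm. We also do not know how to find schedules of the length in Theorem 2 in polynomial time.

## References

[1] S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D*, 1981.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

[3] P. Barone and A. Frigessi. Improving stochastic relaxation for Gaussian random fields. *Probability in the Engineering and Informational Sciences*, 1990.

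[4] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms*, 1995.

[5] T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 1985.

[6] E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *American Journal of Mathematics*, 1987.

[7] M. Fält and P. Giselsson. Optimal convergence rates for generalized alternating projections. arXiv:1703.10547, 2017.

[8] C. Fox and A. Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli*, 2017.

[9] A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 1973.

[10] J. M. Hendrickx, G. Shi, and K. H. Johansson. Finite-time consensus using stochastic matrices with positive diagonals. *IEEE Transactions on Automatic Control*, 2015.

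[11] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 1952.

[12] Y. Kwon. Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121, 2026.

[13] Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.

[14] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. *Mathematics of Operations Research*, 2010.

[15] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.

[16] R. M. Neal. Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. arXiv:bayes-an/9506004, 1995.

[17] P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.

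[18] L. Peng and W. Yin. Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares. *ICML*, 2024.

[19] G. O. Roberts and S. K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society B*, 1997.

[20] G. Shi, B. Li, M. Johansson, and K. H. Johansson. Finite-time convergent gossiping. *IEEE/ACM Transactions on Networking*, 2016.

[21] Y. Takezawa, R. Sato, H. Bao, K. Niwa, and M. Yamada. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. *NeurIPS*, 2023.

[22] N. Th. Varopoulos. Long range estimates for Markov chains. *Bulletin des Sciences Mathématiques*, 1985.

[23] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 1953.

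[24] D. Young. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the AMS*, 1954.

## A Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We show by induction on $|S|$ that the product is $P_S$ and the length is at most $\ell|S|\operatorname{td}(S)$. The empty set is immediate.

Suppose that $S$ is disconnected. Updates in one component do not change $(Ax)_i$ in another, so the product is $P_S$. The length bounds of the components sum to at most $\ell|S|\operatorname{td}(S)$.

Suppose that $S$ is connected, and let $Q$ be the product of the schedule in Step 3. For any $x$, the vector $u=P_{S\setminus\{v\}}x-P_Sx$ is supported on $S$ and satisfies $(Au)_i=0$ for $i\in S\setminus\{v\}$. It is therefore a multiple of $z$, and $Qu=0$. Every update in $S$ fixes $P_Sx$. Hence

$$
QP_{S\setminus\{v\}}x=QP_Sx+Qu=P_Sx .
$$

The length is at most $\ell(|S|-1)(\operatorname{td}(S)-1)+\ell|S|\le\ell|S|\operatorname{td}(S)$. ∎

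*Proof of Theorem 1.* Suppose that $x$ has $j\ge1$ nonzero entries and no removable coordinate. Put $E=x^\top Ax$, and let $q=\operatorname{sign}(x_i)(Ax)_i$ for the selected $i$. Since

$$
E=\sum_k|x_k|\operatorname{sign}(x_k)(Ax)_k,
$$

we have $q\ge E/\|x\|_1>0$. Since $i$ is not removable, $2q<|x_i|$. The reflection thus preserves the support and $E$, and decreases $\|x\|_1$ by $2q$. It decreases $\|x\|_1^2$ by at least $2q\|x\|_1\ge2E$.

Throughout these reflections, $E\le\|x\|_1^2\le j\|x\|^2\le j\kappa E$. At most $(j\kappa-1)/2$ of them can therefore occur consecutively. Including the removal, the support shrinks within $(j\kappa+1)/2\le j\kappa$ updates. Summing over $j\le s$ gives at most $\kappa s^2$ updates. Lemma 1 with $\ell=n\kappa$ gives the second claim. ∎

## B Proof of Theorem 2

Let $z$ be the vector to annihilate. We restrict $A$ to the support of $z$ and rename $s$ as $n$. Conjugating by a diagonal sign matrix, we may assume $z_i>0$ for all $i$. Both operations preserve the unit diagonal and the bound $A\succeq I/\kappa$. Set

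$$
\alpha=\kappa^{-1/2}\le1,\qquad \eta=(8n\kappa)^{-2}\le\tfrac1{64},\qquad \lambda=\eta^5 .
$$

Let $D(x)$ be the minimum length of a schedule that maps $z$ to $x$, with $D(x)=\infty$ if there is none. Each set $\{D\le t\}$ is compact, so $D$ is measurable. Put $g(x)=e^{-\alpha D(x)}\in[0,1]$. Appending one update shows that

$$
g(U_{i,\omega}x)\ge e^{-\alpha}g(x)\qquad\text{for all }\omega\in[0,2]. \tag{3}
$$

We will prove $g(0)\ge\lambda^{2n}$.

A *type* is a partition $\tau=(F,M,Z)$ of $[n]$ into fixed, moving, and zero coordinates. Its domain is

$$
\Omega_\tau=\{x:\ x_i=z_i\ (i\in F),\ \ x_i>0\ (i\in M),\ \ x_i=0\ (i\in Z)\}.
$$

Let $\psi(u)=\min\{1,e^{1-u}\}$. For $\beta>0$, define

$$
\Phi(\tau,\beta)=\lambda^{2|F|+|M|}\prod_{i\in F}\psi(\beta z_i)\int_{\Omega_\tau}g(x)\prod_{i\in M}\beta e^{-\beta x_i}\,dx_i .
$$

When $M=\emptyset$, the integral means evaluation at the single point of $\Omega_\tau$.

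We have $0\le\Phi\le1$. The type with $Z=[n]$ has value $g(0)$. The type with $F=[n]$ has value $\lambda^{2n}$ for small $\beta$. Hence

$$
\Phi^\star:=\sup_{\tau,\beta}\Phi(\tau,\beta)\ge\lambda^{2n}.
$$

Call $(\tau,\beta)$ *heavy* if $\Phi(\tau,\beta)\ge\Phi^\star/2$. We will show that only the type with $Z=[n]$ can be heavy.

In Lemmas 2–5, fix a heavy pair. Let $\mathbb P$ be the probability measure on $\Omega_\tau$ with density

$$
p(x)\propto g(x)\exp\Big(-\beta\sum_{i\in M}x_i\Big),
$$

and let $\mathbb E$ be its expectation. Write $\rho_i(x)=\beta(Ax)_i$ for the scaled residual and $m=\beta\,\mathbb Ex$ for the scaled mean.

**Lemma 2 (Rare events).** If $\mathbb P(\mathcal E)\le16\eta^4$, then $\mathbb E[|\rho_i|\mathbf 1_{\mathcal E}]\le13n\eta$ for every $i$.

*Proof.* Let $Y=\beta\|x\|_1$, so that $|\rho_i|\le Y$. We have $\psi(u)e^{u/2}\le2$ and $\int_0^\infty\beta e^{-\beta t/2}dt=2$. Therefore

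$$
\mathbb Ee^{Y/2}\le\frac{2^n}{\Phi(\tau,\beta)}\le2^{n+1}\lambda^{-2n}\le\eta^{-12n}.
$$

Put $K=24n\log(1/\eta)$. Markov's inequality gives $\mathbb P(Y>K+t)\le e^{-t/2}$ for $t\ge0$. Hence $(\mathbb EY^2)^{1/2}\le K+\sqrt8\le2K$. By Cauchy–Schwarz,

$$
\mathbb E[|\rho_i|\mathbf 1_{\mathcal E}]\le2K\cdot4\eta^2=192\,n\eta\cdot\eta\log(1/\eta)\le13n\eta,
$$

where we used $\eta\log(1/\eta)\le(\log64)/64$. ∎

**Lemma 3 (Moving coordinates).** For $i\in M$, we have $\mathbb E\rho_i\le\alpha^2/8+13n\eta$.

*Proof.* Let $H=\{x\in\Omega_\tau:2(Ax)_i\ge x_i\}$ be the set where $i$ is removable. Let $\tau'$ be obtained by transferring $i$ from $M$ to $Z$. On $H$, inequality (3) gives $g(x)\le e\,g(x-x_ie_i)$. Integrating first over $x_i$ yields

$$
\mathbb P(H)\,\Phi(\tau,\beta)\le e\lambda\,\Phi(\tau',\beta)\le e\lambda\Phi^\star .
$$

Thus $\mathbb P(H)\le2e\lambda\le16\eta^4$. By Lemma 2, $H$ contributes at most $13n\eta$ to $\mathbb E\rho_i$.

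The complement $G=\Omega_\tau\setminus H$ consists of the points $x\in\Omega_\tau$ with $R_ix\in\Omega_\tau$. The reflection sends $x_i$ to $-x_i-2\sum_{j\ne i}A_{ij}x_j$. It therefore maps $G$ onto itself, preserves Lebesgue measure in the moving coordinates, and changes the sign of $\rho_i$. Moreover, (3) gives $p(R_ix)\ge e^{2\rho_i(x)-\alpha}p(x)$ on $G$. Pairing $x$ with $R_ix$, we obtain

$$
\begin{aligned}
\mathbb E[\rho_i\mathbf 1_G]
&=\int_{G\cap\{\rho_i>0\}}\rho_i(x)\,\big(p(x)-p(R_ix)\big)\,dx\\
&\le\int_{G\cap\{\rho_i>0\}}\rho_i\,(\alpha-2\rho_i)\,p\,dx
\ \le\ \frac{\alpha^2}{8}.
\end{aligned}
$$

Here we used $1-e^{u}\le-u$ and $\max_r r(\alpha-2r)=\alpha^2/8$. ∎

**Lemma 4 (Fixed coordinates).** For $i\in F$, we have $\mathbb E\rho_i\le14n\eta$.

*Proof.* Let $B=\{x\in\Omega_\tau:\rho_i\ge\eta\}$. We claim that $\mathbb P(B)\le16\eta^4$.

Suppose first that $\beta z_i\le\eta$. Then $i$ is removable on $B$. Let $\tau'$ transfer $i$ from $F$ to $Z$. By (3) and $\psi\le1$,

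$$
\mathbb P(B)\,\Phi(\tau,\beta)\le e\lambda^2\Phi(\tau',\beta).
$$

Thus $\mathbb P(B)\le2e\lambda^2\le16\eta^4$.

Suppose next that $\beta z_i>\eta$. Let $x^{(t)}$ be $x$ with coordinate $i$ replaced by $t$. For $x\in B$ and $t\in[z_i-\eta/\beta,\,z_i]\subset(0,\infty)$, a single update with $\omega\in[0,1]$ maps $x$ to $x^{(t)}$. Hence

$$
\int_0^\infty g(x^{(t)})\,\beta e^{-\beta t}dt\ \ge\ e^{-1}g(x)\,\eta e^{-\beta z_i}\ \ge\ e^{-2}\eta\,\psi(\beta z_i)\,g(x).
$$

Let $\tau'$ transfer $i$ from $F$ to $M$. Integrating over $B$ gives

$$
\Phi(\tau',\beta)\ge\lambda^{-1}e^{-2}\eta\,\mathbb P(B)\,\Phi(\tau,\beta).
$$

Thus $\mathbb P(B)\le2e^2\lambda/\eta\le16\eta^4$.

In both cases, Lemma 2 gives $\mathbb E\rho_i\le\eta+13n\eta\le14n\eta$. ∎

**Lemma 5 (Small mean).** We have $\|m\|\le\frac18\sqrt{|M|}+\frac14$.

*Proof.* The vector $m$ is nonnegative, vanishes on $Z$, and satisfies $(Am)_i=\mathbb E\rho_i$. Lemmas 3 and 4 therefore give

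$$
\frac{\|m\|^2}{\kappa}\le m^\top Am=\sum_{i\in F\cup M}m_i\,\mathbb E\rho_i
\le\|m\|\Big(\frac{\alpha^2}{8}\sqrt{|M|}+14n^{3/2}\eta\Big).
$$

The claim follows from $\kappa\alpha^2=1$ and $14\kappa n^{3/2}\eta\le14/64<1/4$. ∎

**Lemma 6 (Heavy types).** Every heavy pair has $Z=[n]$.

*Proof.* Suppose that $M=\emptyset$ and $F\ne\emptyset$. Then $\Phi(\tau,\cdot)$ attains its maximum at $\beta'=1/\max_{i\in F}z_i$, so $(\tau,\beta')$ is also heavy. Its scaled mean has an entry equal to $1$, which contradicts Lemma 5.

Suppose that $M\neq\emptyset$. The function $\log\Phi(\tau,\cdot)$ is finite, continuous, and piecewise continuously differentiable on $(0,\infty)$. Its right derivative satisfies

$$
\beta\,\partial_\beta^+\log\Phi(\tau,\beta)
=|M|-\sum_{i\in M}m_i-\sum_{i\in F:\,m_i\ge1}m_i
\ \ge\ |M|-\sqrt{|M|}\,\|m\|-\|m\|^2 .
$$

At every heavy $\beta$, Lemma 5 gives $\|m\|\le\frac38\sqrt{|M|}$. The right-hand side is then at least $(1-\frac38-\frac9{64})|M|\ge\frac13$.

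The set of heavy $\beta$ for this type is closed in $(0,\infty)$, and the positive right derivative shows that it extends to the right of each of its points. It therefore contains every $\beta'\ge\beta$. Integrating the derivative gives

$$
\Phi(\tau,\beta')\ge(\beta'/\beta)^{1/3}\,\Phi(\tau,\beta).
$$

For large $\beta'$, this contradicts $\Phi\le1$. ∎

*Proof of Theorem 2.* By Lemma 6, every type with $Z\ne[n]$ has value below $\Phi^\star/2$ for all $\beta$. The supremum must therefore come from the remaining type, and

$$
e^{-\alpha D(0)}=g(0)=\Phi^\star\ge\lambda^{2n}.
$$

Hence $D(0)\le2n\sqrt\kappa\log(1/\lambda)=20\,n\sqrt\kappa\log(8n\kappa)$. ∎

## C Proof of Theorem 3

*Part 1.* In the coordinates $A^{1/2}x$, an update is $I-\omega a_ia_i^\top$, where $a_i=A^{1/2}e_i$ is a unit vector. Let $Q_t$ be the product of the first $t$ updates in these coordinates. Its operator norm is at most one. Telescoping gives

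$$
A^{-1/2}(I-Q_T)=\sum_{t=1}^T\omega_t\,e_{i_t}a_{i_t}^\top Q_{t-1}. \tag{4}
$$

Each summand has rank at most one and norm at most $2$, so its trace is at most $2$. If $Q_T=0$, taking traces gives $\operatorname{tr}A^{-1/2}\le2T$.

*Part 2.* For any $A$, let $u$ be a unit eigenvector with eigenvalue $1/\kappa$. A schedule that annihilates $u$ has $Q_Tu=0$. Applying (4) to $u$ and taking norms gives $\sqrt\kappa\le2T$.

Now take the block-diagonal matrix with $\lfloor n/2\rfloor$ copies of

$$
\begin{pmatrix}1&1-1/\kappa\\1-1/\kappa&1\end{pmatrix},
$$

adding a diagonal entry $1$ if $n$ is odd. Take the vector equal to $(1,-1)$ on every copy. The copies evolve independently, and each needs at least $\sqrt\kappa/2$ updates.

*Part 3.* If $x$ has positive entries and $\omega\in[0,1]$, the updated entry is

$$
(1-\omega)x_i+\omega\sum_{j\ne i}|A_{ij}|x_j .
$$

This is positive because $i$ has a neighbor. A positive vector thus stays positive and is never annihilated. ∎
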